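# Locally Designed Distributed State Estimation at a Prescribed Rate over Uniformly Jointly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how agents that each sense part of the output of a known $n$-dimensional linear system can estimate its state over a time-varying directed graph. The split-spectrum estimator of Wang, Liu, Anderson and Morse attains any prescribed exponential rate if the graph is always strongly connected and a gain is designed centrally. We describe an estimator which needs neither condition. Each agent builds its part from the system matrix, its own output matrix and the desired rate. It stores $O(n^2)$ numbers and broadcasts one linear equation, that is, $n+1$ numbers.

In continuous time, an agent's error decays at the prescribed rate, however unstable the system is, under one condition: in every window of some fixed length, the agents that reach it through links of some fixed minimum total duration are jointly observable. Neither constant has to be known, and no dwell time is needed. The effect of disturbances decays at the same rate. For graphs with a dwell time and rates faster than the system's own modes, no estimator can give this guarantee when the condition fails. A noise-free discrete-time version uses one exchange per sample. We also show that the original continuous-time estimator, with an explicit gain, tolerates arbitrary switching among strongly connected directed graphs.

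## 1 Introduction

Suppose that $m>1$ agents watch a process $\dot x=Ax$, $x\in\mathbb R^n$, and that agent $i$ measures only $y_i=C_ix$. A directed graph $\mathbb N(t)$ records who can hear whom at time $t$. The distributed state estimation problem asks for one estimator per agent such that every estimate approaches $x$ at a given exponential rate. The measurements together make the system observable, but no single one need do so. The discrete-time problem has $x(\tau+1)=Ax(\tau)$ as its process.

Two features are desirable in a solution. It should survive periods in which the graph is disconnected. Each agent should also be able to build its estimator without knowing the network or the other sensors. This paper obtains both, for every $A$ and every rate.

### 1.1 Background

Our starting point is the work of Wang, Liu, Anderson and Morse [1], which develops an observer structure from [2]. Each agent reconstructs what it can observe and obtains the rest by fast consensus. Any rate can be assigned if the graph is strongly connected at all times. In continuous time, [1] also requires either an average dwell time or undirected graphs with doubly stochastic weights. The coupling gain, or in discrete time the number of exchanges per sample, is computed centrally. An adaptive variant avoids that computation but has no assigned rate. Relaxing strong connectivity is left there as an open direction.

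Later continuous-time work treats disconnected graphs for neutrally stable systems [3], under fast switching [4], or for a leader whose instability is bounded in terms of the network [5]. Further designs appear in [6,7]. Koo, Lee and Shim [8] assume that $A$ commutes with the coupling matrices, and assign the rate when the graph is recurrently strongly connected. Their 2026 review of the literature describes decentralized design for general systems on unreliable networks as an open problem.

In discrete time, Mitra, Richards, Bagchi and Sundaram [9] obtain any rate, and even finite-time convergence, on jointly strongly connected graphs. They use age indices and a centrally computed decomposition of all the sensors. Filters which exchange full information or covariance matrices [10,11,12] need no such decomposition, and [11] proves bounded mean-square error on switching networks. Their messages contain on the order of $n^2$ numbers.

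**Table 1.** Estimators with an assignable rate on time-varying graphs.

| Reference | Time | Restriction on $A$ | Graph | Global design step | Message length |
|---|---|---|---|---|---|
| [1] | both | none | always strongly connected | gain or number of exchanges | $n$ |
| [8] | continuous | commutes with coupling | recurrently strongly connected | gain threshold | $n$ |
| [9] | discrete | none | jointly strongly connected | decomposition | $n$ plus indices |
| Theorems 1, 4(a) | both | none | uniformly jointly strongly connected, or weaker | none | $n+1$ |

The paper makes three contributions.

- It gives a locally designed estimator with an arbitrary rate for every jointly observable system on every uniformly jointly strongly connected network (Theorems 1 and 4). The agents need no labels, no synchronized timers and no knowledge of $m$.
- It gives a condition under which an individual agent attains the rate with disturbances present. For continuous-time networks with a dwell time and sufficiently fast rates, this condition is necessary for every estimator (Theorem 2).
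- It removes the dwell time, undirectedness and double stochasticity from Theorems 2 and 3 of [1] without changing that paper's estimator (Theorem 3).

The new estimator costs $O(n^2)$ local memory and one more number per message than [1]. Its messages are equations rather than state estimates.

Several ingredients are borrowed. Observers with an exponentially discounted Gramian are classical [13], and weighting neighbors by their information is the principle of [10,11,12]. Transmitting a projection of an estimate has been studied in data fusion [14]. Following the spread of knowledge about one test vector is Haeupler's method for network coding [15]. The main new step is Proposition 2: a fixed, deterministic schedule of rank-one messages keeps the Gramians uniformly positive definite, whichever instants the links happen to use.

Section 2 treats continuous time and §3 discrete time. Section 4 gives an example. The longer proofs are in the appendices.

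## 2 Continuous-Time Distributed Estimator

Consider
$$\dot x=Ax+d,\qquad y_i=C_ix+\nu_i,\qquad i\in\mathbf m=\{1,\dots,m\},\tag{1}$$
where $d$ and $\nu_i$ are disturbances. Let $C$ be the matrix obtained by stacking the $C_i$, and let $\mathcal V_i$ be the unobservable space of $(C_i,A)$. A set $\mathcal R\subset\mathbf m$ is *jointly observable* if $\bigcap_{j\in\mathcal R}\mathcal V_j=0$. The Euclidean norm and its induced matrix norm are written $|\cdot|$.

The neighbor graph $\mathbb N(t)$ has an arc $j\to i$ when agent $i$ hears agent $j$. It has all self-arcs and is any measurable function of $t$. The set of such $j$ is $\mathcal N_i(t)$, and its size is $m_i(t)$.

Following [16], let $\mathbb N_\delta[s,t]$ be the graph of those arcs which are present for a total time of at least $\delta$ during $[s,t]$. The *ancestors* of $i$ in a graph are $i$ and the vertices with a directed path to $i$.

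**Definition.** Agent $i$ is *informed*, with parameters $T\ge\delta>0$, if for every $t\ge0$ its ancestors in $\mathbb N_\delta[t,t+T]$ are jointly observable.

Suppose $\mathbf m$ is jointly observable. Then all agents are informed if every $\mathbb N_\delta[t,t+T]$ is strongly connected, which is what we mean by *uniform joint strong connectivity*. This includes every network allowed in [1]. Indeed, if $\mathbb N(t)$ is always strongly connected, then in each unit interval every cut is crossed by some arc for time at least $m^{-2}$.

Let $\lambda>0$ be the desired rate. We assume that
$$\text{every eigenvalue of }A+\lambda I\text{ has positive real part.}\tag{2}$$
For the purpose of attaining a rate this costs nothing, since each agent can replace $\lambda$ by $\max\{\lambda,1+|A|\}$.

### 2.1 The Estimator

Put $F=A+(\lambda+1)I$. Agent $i$ keeps an estimate $x_i$ and a symmetric matrix $\Omega_i$, with $x_i(0)$ and $\Omega_i(0)\succ0$ arbitrary. It broadcasts a vector $c_i\in\mathbb R^n$ and the scalar
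$$\eta_i=c_i'x_i+\zeta_i,$$
where $\zeta_i$ is noise. The vector $c_i$ is assumed to be received exactly. A listener treats the equation $c_i'x=\eta_i$ as an extra measurement:
$$\dot\Omega_i=-F'\Omega_i-\Omega_iF+C_i'C_i+\frac1{m_i}\sum_{j\in\mathcal N_i}c_jc_j',\tag{3}$$
$$\dot x_i=Ax_i+\Omega_i^{-1}\Big[C_i'(y_i-C_ix_i)+\frac1{m_i}\sum_{j\in\mathcal N_i}c_j(\eta_j-c_j'x_i)\Big].\tag{4}$$

To generate $c_i$, agent $i$ picks any $h_i>0$ and divides time into half-open *frames* of length $h_i$. The first frame may be shorter, so the agents' frames need not be aligned. In a frame starting at $t_0$,
$$c_i(t)=e^{-F'(t-t_0)}\,\Omega_i(t_0)^{1/2}\,u\Big(\frac{t-t_0}{h_i}\Big),\qquad u(r)=\frac1{\sqrt n}\begin{bmatrix}1&r&\cdots&r^{n-1}\end{bmatrix}'.\tag{5}$$
Note that $|u(r)|\le1$ on $[0,1]$. Write $h=\max_ih_i$.

Between frame boundaries, (3) is linear with a bounded measurable input. It has a unique global solution, and
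$$\Omega_i(t)\succeq e^{-F't}\Omega_i(0)e^{-Ft}\succ0.\tag{6}$$
The $\Omega_i$ and $c_i$ do not depend on the measurements. Thus (4) is a linear system with locally bounded coefficients, and it too has a unique global solution.

#### 2.1.1 The Error Dynamics

Let $e_i=x_i-x$. Let $w$ stack $d$ and all the $\nu_i$ and $\zeta_i$, and assume it is locally square integrable. Define
$$E_i=e_i'\Omega_ie_i,\qquad E=\max_iE_i.$$
The first result requires neither connectivity nor observability.

**Proposition 1.** *There is a constant $\bar\omega$, independent of the graph, such that $c_ic_i'\preceq\Omega_i\preceq\bar\omega I$ for all $i$ and $t$. Moreover, almost everywhere,*
$$\dot E\le-2\lambda E+(2\bar\omega+3)|w|^2.\tag{7}$$

**Proof of Proposition 1:** We use the fact that a maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of a function attaining the maximum.

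Call any solution of $\dot v=Fv$ a *probe*, and put $W_i=v'\Omega_iv$. By (3),
$$\dot W_i=|C_iv|^2+\frac1{m_i}\sum_{j\in\mathcal N_i}(c_j'v)^2,\tag{8}$$
so $W_i$ is nondecreasing. In a frame of agent $j$ starting at $t_0$, (5) gives
$$c_j(t)'v(t)=u\Big(\frac{t-t_0}{h_j}\Big)'a,\qquad a=\Omega_j(t_0)^{1/2}v(t_0),\qquad |a|^2=W_j(t_0).\tag{9}$$
Hence $(c_j'v)^2\le W_j(t_0)\le W_j(t)$. Since $v(t)$ is arbitrary, $c_jc_j'\preceq\Omega_j$.

It follows that $W=\max_iW_i$ satisfies $\dot W\le W+|Cv|^2$, so
$$W(t)\le e^tW(0)+\int_0^te^{t-s}|Cv(s)|^2ds.$$
By (2), $b=\sup_{r\ge0}|e^{-(A+\lambda I)r}|$ is finite, and $|v(s)|\le be^{-(t-s)}|v(t)|$ for $s\le t$. We may therefore take $\bar\omega=b^2(\max_j|\Omega_j(0)|+|C|^2)$.

Now put $r_j=c_j'e_j+\zeta_j$. From (1) and (4),
$$\dot e_i=Ae_i-d+\Omega_i^{-1}\Big[C_i'(\nu_i-C_ie_i)+\frac1{m_i}\sum_{j\in\mathcal N_i}c_j(r_j-c_j'e_i)\Big].$$
Combining this with (3) and completing squares gives
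$$\dot E_i=-(2\lambda+2)E_i-2e_i'\Omega_id+|\nu_i|^2-|\nu_i-C_ie_i|^2+\frac1{m_i}\sum_{j\in\mathcal N_i}\big[r_j^2-(r_j-c_j'e_i)^2\big].$$
Here $-2e_i'\Omega_id\le\frac12E_i+2\bar\omega|d|^2$. Also $r_j^2\le\frac32E_j+3\zeta_j^2$, because $c_jc_j'\preceq\Omega_j$. Choosing $i$ with $E_i=E$ yields (7). ∎

The weighted errors thus decay at the desired rate on every network. Connectivity is needed only to bound $\Omega_i$ from below, and the size of that bound does not affect the rate. This is why no gain has to be matched to the network.

### 2.2 Switching Neighbor Graph

**Theorem 1.** *Assume (2), let all agents run (3)–(5), and let agent $i$ be informed with parameters $T,\delta$. Then $\Omega_i$, $\Omega_i^{-1}$ and all the $c_j$ are bounded, and for all $t\ge0$,*
$$|e_i(t)|^2\le\beta\Big(e^{-2\lambda t}\max_j|e_j(0)|^2+\int_0^te^{-2\lambda(t-s)}|w(s)|^2ds\Big).\tag{10}$$
*The constant $\beta$ depends only on $A,\lambda,m,T,\delta$ and the $C_j$, $h_j$, $\Omega_j(0)$. In particular, (10) holds for every agent if the system is jointly observable and the network is uniformly jointly strongly connected.*

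A sender does not know when it is being heard, so its messages must be useful on every sufficiently large set of times. The next two results make this precise. They and all the remaining results of §2 are proved in Appendix A.

**Lemma 1.** *For $0<\epsilon\le1$ let $\kappa(\epsilon)=n^{-3/2}(\epsilon/2)^{n-1}$. For any $a\in\mathbb R^n$, the set*
$$\{r\in[0,1]:|u(r)'a|<\kappa(\epsilon)|a|\}$$
*does not contain $n$ points at mutual distances of at least $\epsilon$. Its measure is at most $2(n-1)\epsilon$.*

**Proposition 2.** *There is a $\sigma>0$, depending only on $F$ and the $C_j$, with the following property. Given $T\ge\delta>0$, put*
$$D=1+(m-1)(T+h),\qquad \epsilon=\frac{\delta}{4n(T+2h)},\qquad \gamma=\min\Big\{1,\frac{\delta\kappa(\epsilon)^2}{2m}\Big\}.$$
*Let $s\ge0$, and suppose the ancestors of $i$ in $\mathbb N_\delta[r,r+T]$ are jointly observable whenever $[r,r+T]\subset[s,s+D]$. Then*
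$$\Omega_i(s+D)\succeq\sigma\gamma^{m-1}e^{-2|F|D}I.\tag{11}$$

The explicit bound also covers growing interruptions and shrinking contacts.

**Corollary 1.** *Assume (2) and $w=0$. Let $T(t)\ge\delta(t)>0$, with $T$ nondecreasing, $\delta$ nonincreasing, $T(t)=o(t)$ and $\ln\delta(t)=o(t)$. If the ancestors of $i$ in $\mathbb N_{\delta(t)}[t,t+T(t)]$ are jointly observable for every $t$, then (3)–(5) gives $|e_i(t)|\le e^{-\lambda t+o(t)}$.*

### 2.3 Necessity

Call a deterministic estimator *admissible* if the following holds for fixed initial estimator states. Whenever no arc enters a set $\mathcal R$ from outside during $[s,t]$, the estimates in $\mathcal R$ at time $t$ are determined by all measurements up to $s$ and the measurements of $\mathcal R$ up to $t$.

This says only that information is causal and travels along arcs. An admissible estimator may be nonlinear, may send unlimited messages, and may be designed centrally with the whole graph signal known in advance.

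**Theorem 2.** *Assume (2), and let $\mathbb N(t)$ be piecewise constant with a positive dwell time. For each agent $i$ the following are equivalent.*

1. *Some admissible estimator satisfies (10), with some constant $\beta$, for all process disturbances $d$ when there is no other noise.*
2. *Agent $i$ is informed.*
3. *The estimator (3)–(5) satisfies (10), with some constant $\beta$, for all $w$.*

The next result shows that local design cannot be achieved with linear time-invariant estimators of any order, even on a fixed graph.

**Proposition 3.** *Let $m=2$, $A=I_2$ and $w=0$, and let the graph be complete. Suppose a rule assigns to each pair $(i,C_i)$ a finite-dimensional linear time-invariant local estimator, whose message has a fixed length and is linear in its own state and measurement. Then for some jointly observable $C_1,C_2$ and some initial condition, $e_1$ does not tend to zero.*

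### 2.4 The Split-Spectrum Estimator under Arbitrary Switching

When the graph is always strongly connected and central design is acceptable, one may prefer the $n$-dimensional estimator of [1],
$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gP_i\Big(x_i-\frac1{m_i}\sum_{j\in\mathcal N_i}x_j\Big).\tag{12}$$
Here $P_i$ projects orthogonally onto $\mathcal V_i$. Choose $K_i$ so that the map induced by $A+K_iC_i$ on $\mathbb R^n/\mathcal V_i$ has all eigenvalues with real part less than $-\lambda$. Joint observability makes
$$\chi=\min_{|z|=1}\max_i|(I-P_i)z|$$
positive.

**Theorem 3.** *Let the system be jointly observable and $w=0$. Let $\mathbb N(t)$ be measurable and strongly connected for almost all $t$. If*
$$g>2(\lambda+|A|)\,m^{m+1}/\chi^2,$$
*then the errors of (12) satisfy $\max_i|e_i(t)|\le\beta e^{-\lambda t}\max_i|e_i(0)|$, with $\beta$ independent of the graph signal.*

### 2.5 Resilience

If the defining condition for an informed agent holds only for $t\ge t_0$, then it holds for all $t$ with $T+t_0$ in place of $T$. Theorem 1 therefore applies after agents or links are lost, to every agent for which the condition still holds. An agent that joins late can be modeled as initially isolated. No redesign is needed in either case.

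The theorem also does not require the other agents to be informed. An agent whose error diverges may keep broadcasting without harm, as long as it follows (3)–(5).

## 3 Discrete-Time Distributed Estimator

Now consider
$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau),$$
with desired rate $\lambda\in(0,1)$. Agent $i$ is *informed with window $T$* if its ancestors in the union of any $T$ consecutive graphs are jointly observable.

We may assume that $A$ is invertible. Otherwise the agents start at time $n$ and work on the image of $A^n$. This subspace contains $x(\tau)$ for $\tau\ge n$, the restriction of $A$ to it is invertible, and restriction preserves joint observability. It is determined by $A$ alone.

### 3.1 The Estimator

In this section $F=(2/\lambda)A$. Once per sample, agent $i$ broadcasts $c_i$ and $\eta_i=c_i'x_i$. It then computes
$$\bar\Omega_i=\Omega_i+C_i'C_i+\frac1{m_i}\sum_{j\in\mathcal N_i}c_jc_j',\tag{13}$$
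$$\bar x_i=x_i+\bar\Omega_i^{-1}\Big[C_i'(y_i-C_ix_i)+\frac1{m_i}\sum_{j\in\mathcal N_i}c_j(\eta_j-c_j'x_i)\Big],\tag{14}$$
$$x_i(\tau+1)=A\bar x_i(\tau),\qquad\Omega_i(\tau+1)=(F')^{-1}\bar\Omega_i(\tau)F^{-1}.\tag{15}$$
Again $x_i(0)$ and $\Omega_i(0)\succ0$ are arbitrary. Each agent divides time into its own frames. In a frame of length $L$ starting at $\tau_0$,
$$c_i(\tau)=(F')^{-(\tau-\tau_0)}\Omega_i(\tau_0)^{1/2}u\Big(\frac{\tau-\tau_0}{L}\Big).\tag{16}$$

#### 3.1.1 The Error Dynamics

Define $e_i$, $E_i$ and $E$ as before.

**Proposition 4.** *For every graph sequence and every choice of frames, $E(\tau+1)\le\frac12\lambda^2E(\tau)$.*

**Proof of Proposition 4:** For a probe $v(\tau+1)=Fv(\tau)$, the quantity $W_i=v'\Omega_iv$ satisfies
$$W_i(\tau+1)=W_i(\tau)+|C_iv|^2+\frac1{m_i}\sum_{j\in\mathcal N_i}(c_j'v)^2.\tag{17}$$
Identity (9) holds with $L$ in place of $h_j$. As before, this gives $c_jc_j'\preceq\Omega_j$.

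Let $\bar e_i=\bar x_i-x$. By (13) and (14),
$$\bar\Omega_i\bar e_i=\Omega_ie_i+\frac1{m_i}\sum_{j\in\mathcal N_i}c_jc_j'e_j.$$
Multiplying by $\bar e_i'$ and applying the Cauchy–Schwarz inequality gives
$$\bar e_i'\bar\Omega_i\bar e_i\le(\bar e_i'\bar\Omega_i\bar e_i)^{1/2}\Big(E_i+\frac1{m_i}\sum_{j\in\mathcal N_i}(c_j'e_j)^2\Big)^{1/2}.$$
So $\bar e_i'\bar\Omega_i\bar e_i\le2E$. Finally, (15) gives $E_i(\tau+1)=\frac14\lambda^2\bar e_i'\bar\Omega_i\bar e_i$. ∎

### 3.2 Time-Varying Neighbor Graph

**Theorem 4.** *Let all agents run (13)–(16), and let agent $i$ be informed with window $T$.*

*(a) If each agent $j$ uses frames of lengths $\ell_j,\ell_j+1,\ell_j+2,\dots$, where $\ell_j$ is any positive integer, then $e_i(\tau)=O(\lambda^\tau)$.*

*(b) If the frame lengths are bounded and are all at least $2mnT$, then $e_i(\tau)=O(\lambda^\tau)$ and $\Omega_i^{-1}$ is bounded.*

The proof is in Appendix B.

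**Remark 1.** Choice (a) uses no information about the network, but we do not claim that its gains stay bounded. Choice (b) keeps $\Omega_i^{-1}$ bounded and needs an upper bound on $mT$. Neither uses the other agents' output matrices.

## 4 Example

Take $A=I_2$, $C_1=[1\;\;0]$ and $C_2=[1\;\;1]$. Apart from self-arcs, let the graph alternate between $1\to2$ and $2\to1$ on intervals of unit length.

Consider first (12), with errors $e_i=\xi_ib_i$, where $b_1=[0\;\;1]'$ and $b_2=[-1\;\;1]'/\sqrt2$ span $\mathcal V_1$ and $\mathcal V_2$. While $i$ listens to $j$,
$$\dot\xi_j=\xi_j,\qquad\dot\xi_i=\xi_i-\frac g2\Big(\xi_i-\frac{\xi_j}{\sqrt2}\Big).$$
Thus $e^{-t}\xi_i$ moves monotonically toward the constant $e^{-t}\xi_j/\sqrt2$. If both $\xi_i$ start positive, their minimum is multiplied by at least $e/\sqrt2>1$ on each interval. So (12) diverges for all $g\ge0$ and all $K_i$.

Both agents are informed with $T=2$ and $\delta=1$. By Theorem 1, (3)–(5) attains any prescribed rate on this network.

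## 5 Concluding Remarks

Permanent connectivity and central design can both be removed from the distributed estimation problem, with no restriction on the system matrix or the rate. In continuous time with a dwell time, and for rates satisfying (2), the resulting estimator gives the guarantee (10) to every agent for which any estimator could.

Several questions remain. Our bound on $\beta$ grows exponentially with $mT$ and has not been optimized. Errors in the transmitted vectors $c_i$ have not been analyzed. We do not claim that $n+1$ is the least possible message length. We also do not know whether a deterministic discrete-time estimator with one equation per message can keep its gains bounded with no knowledge of the network.

## Appendix A: Proofs for Continuous-Time Distributed Estimator

**Proof of Lemma 1:** Let $r_1,\dots,r_n\in[0,1]$ have mutual distances of at least $\epsilon$. The polynomial $\sqrt n\,u(r)'a$ has coefficient vector $a$. Each Lagrange polynomial $\prod_{k\ne l}(r-r_k)/(r_l-r_k)$ has coefficients whose absolute values sum to at most $(2/\epsilon)^{n-1}$. Interpolation gives
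$$|a|\le n^{3/2}(2/\epsilon)^{n-1}\max_l|u(r_l)'a|,$$
which is the first assertion. A maximal $\epsilon$-separated subset of the set in question therefore has at most $n-1$ points. The intervals of radius $\epsilon$ about these points cover the set. ∎

**Proof of Proposition 2:** The pairs $(C_j,F)$ and $(C_j,A)$ have the same unobservable space. So for each jointly observable $\mathcal R$, the matrix
$$\sum_{j\in\mathcal R}\int_0^1e^{F'r}C_j'C_je^{Fr}dr$$
is positive definite. Choose $\sigma>0$ so that all these finitely many matrices are at least $m\sigma I$.

Fix a probe with $|v(s)|=1$. For $k=0,\dots,m-1$ put
$$s_k=s+1+k(T+h),\qquad\mathcal K_k=\{j:W_j(s_k)\ge\sigma\gamma^k\}.$$
These sets increase with $k$, because each $W_j$ is nondecreasing and $\gamma\le1$. By (8) and the choice of $\sigma$, the set $\mathcal K_0$ meets every jointly observable set.

Suppose $k<m-1$ and $i\notin\mathcal K_k$. We show that $\mathcal K_{k+1}$ is strictly larger. Let $J=[s_k+h,s_{k+1}]$, an interval of length $T$. Some ancestor of $i$ in $\mathbb N_\delta[s_k+h,s_{k+1}]$ belongs to $\mathcal K_0$. A path from it to $i$ contains an arc $j\to l$ with $j\in\mathcal K_k$ and $l\notin\mathcal K_k$.

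Every frame of agent $j$ that meets $J$ starts at or after $s_k$. In each of these frames the vector $a$ of (9) satisfies $|a|^2\ge\sigma\gamma^k$. There are at most $T/h_j+2$ such frames. By Lemma 1,
$$(c_j'v)^2\ge\kappa(\epsilon)^2\sigma\gamma^k$$
holds on $J$, except on a set of measure at most
$$2(n-1)\epsilon h_j\,(T/h_j+2)\le\delta/2.$$
The arc $j\to l$ is present for time at least $\delta$ in $J$. Integrating (8) gives
$$W_l(s_{k+1})\ge\frac{\delta}{2m}\kappa(\epsilon)^2\sigma\gamma^k\ge\sigma\gamma^{k+1},$$
so $l\in\mathcal K_{k+1}$.

Since $\mathcal K_0$ is nonempty and there are $m$ agents, it follows that $i\in\mathcal K_{m-1}$. Now $s_{m-1}=s+D$ and $|v(s+D)|\le e^{|F|D}$. As $v(s)$ ranges over the unit sphere, $v(s+D)$ takes every direction. This proves (11). ∎

**Proof of Theorem 1:** Use (6) for $t\le D$ and (11) for $t\ge D$. Together they give $\Omega_i(t)\succeq\underline\omega I$ for all $t$, where $\underline\omega>0$ depends only on the listed data. The other boundedness assertions are in Proposition 1. Integrating (7), and using $|e_i|^2\le E/\underline\omega$ and $E(0)\le\bar\omega\max_j|e_j(0)|^2$, gives (10) with $\beta=(2\bar\omega+3)/\underline\omega$. ∎

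**Proof of Corollary 1:** For large $t$, apply Proposition 2 with $T=T(t)$, $\delta=\delta(t)$ and $s=t-D\ge0$. Its hypothesis holds because, for $r\le t$, the graph $\mathbb N_{\delta(t)}[r,r+T(t)]$ contains $\mathbb N_{\delta(r)}[r,r+T(r)]$. Both $D$ and $\ln\gamma$ are $o(t)$. Hence $\Omega_i(t)\succeq e^{-o(t)}I$, and (7) gives the result. ∎

**Proof of Theorem 2:** Statement 2 implies statement 3 by Theorem 1. Statement 3 implies statement 1 because (3)–(5) is admissible.

Suppose statement 1 holds but agent $i$ is not informed. Let $\tau_D$ be the dwell time and take any $\ell\ge1$. There is an $s\ge\tau_D$ such that the set $\mathcal R$ of ancestors of $i$ in $\mathbb N_{\tau_D}[s-\tau_D,s+\ell+\tau_D]$ is not jointly observable. By the dwell time, every arc present at some instant of $[s,s+\ell]$ belongs to this graph. So no arc enters $\mathcal R$ during $[s,s+\ell]$.

Choose a unit vector $z\in\bigcap_{j\in\mathcal R}\mathcal V_j$. Fix $x(0)=0$ and an initial estimator state, the same for all $\ell$. Compare $d=0$ with the disturbance equal to $e^{A(t-s)}z$ on $[s,s+1]$ and zero elsewhere. In the first case $x\equiv0$. In the second, $x$ vanishes until time $s$, and afterward
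$$x(t)=\min\{t-s,1\}\,e^{A(t-s)}z,$$
which no sensor in $\mathcal R$ detects.

By admissibility, $x_i(s+\ell)$ is the same in both cases. Applying (10) to each and using the triangle inequality gives $|e^{A\ell}z|\le\beta_1e^{-\lambda\ell}$, with $\beta_1$ independent of $\ell,s,z$. Thus
$$1=|z|\le\beta_1|e^{-(A+\lambda I)\ell}|.$$
By (2) the right side tends to zero as $\ell\to\infty$, a contradiction. ∎

**Proof of Proposition 3:** Consider the sensors $[\cos\theta\;\;\sin\theta]$ for $\theta\in[0,1]$. There are uncountably many. So for some integer $N$ there is an infinite set $\Theta$ of angles for which both agents' estimators have orders and coefficient norms at most $N$.

Give the agents distinct angles $\theta_1,\theta_2\in\Theta$, so that they are jointly observable. With $y=Cx$, the interconnection has the form
$$\dot\xi=M\xi+By,\qquad x_1=H\xi+Jy,$$
with order and norms bounded independently of the angles.

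Suppose $e_1\to0$ for all such pairs and all initial conditions. Taking $x=0$ shows that $He^{Mt}\to0$. Remove the unobservable part of $(H,M)$ by orthogonal projection. This increases no norm and leaves a Hurwitz matrix $M$. Then $|\det(I-M)|\ge1$, so $(I-M)^{-1}$ is uniformly bounded by Cramer's rule.

Convergence along the solutions $x=e^tx(0)$, $\xi=(I-M)^{-1}BCx$ forces
$$[H(I-M)^{-1}B+J]\,C=I.$$
Hence $C^{-1}$ is uniformly bounded. But $\det C=\sin(\theta_2-\theta_1)$ can be made arbitrarily small, because $\Theta$ is infinite. This is a contradiction. ∎

**Proof of Theorem 3:** As in [1], the error system leaves $\mathcal V_1\times\dots\times\mathcal V_m$ invariant. The quotient system is time-invariant and decays faster than $e^{-\lambda t}$, and it drives the invariant part through a bounded matrix. By variation of constants, it suffices to prove uniform exponential decay, at a rate greater than $\lambda$, for
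$$\dot z_i=Az_i-g\Big(z_i-P_i\sum_js_{ij}z_j\Big),\qquad z_i\in\mathcal V_i.$$
Here $s_{ij}=1/m_i$ for $j\in\mathcal N_i$, and $s_{ij}=0$ otherwise. Write $S=[s_{ij}]$. We use weights propagated backward in time, a device used for discrete-time consensus in [17].

Fix $t_1$, and solve $\dot\pi'=g\pi'(I-S(t))$ on $[0,t_1]$ with $\pi_i(t_1)=1/m$. Since $S$ is stochastic, $\pi(t)$ is a probability vector. Write $\pi(\mathcal S)=\sum_{j\in\mathcal S}\pi_j$. We claim that
$$\pi(\mathcal S)\ge m^{|\mathcal S|-m}\quad\text{for every nonempty }\mathcal S\subset\mathbf m.$$

The claim holds for $\mathcal S=\mathbf m$, and we argue by downward induction on $|\mathcal S|$. For a proper subset it holds at $t_1$. Every member of $\mathcal S$ has a neighbor in $\mathcal S$, namely itself. By strong connectivity, at almost every time some $l\notin\mathcal S$ also has one. In the reversed time $r=t_1-t$, therefore,
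$$\frac{d}{dr}\pi(\mathcal S)\ge g\Big(\frac{\pi(\mathcal S\cup\{l\})}{m}-\pi(\mathcal S)\Big)\ge g\big(m^{|\mathcal S|-m}-\pi(\mathcal S)\big).$$
This proves the claim. In particular $\pi_i\ge m^{1-m}$.

Since $P_iz_i=z_i$,
$$\frac d{dt}|z_i|^2=2z_i'Az_i+g\sum_js_{ij}\big(|z_j|^2-|z_i|^2-|z_i-z_j|^2\big).$$
So $Z=\sum_i\pi_i|z_i|^2$ satisfies
$$\dot Z\le2|A|Z-gm^{-m}\sum_i\sum_{j\in\mathcal N_i}|z_i-z_j|^2.$$

Let $z_p$ have the largest norm. For some $k$ we have $|z_p-z_k|\ge|(I-P_k)z_p|\ge\chi|z_p|$. Apply the Cauchy–Schwarz inequality along a simple path from $k$ to $p$. It shows that the double sum is at least $\chi^2|z_p|^2/m\ge\chi^2Z/m$. Thus
$$\dot Z\le-2\lambda_1Z,\qquad\lambda_1=\tfrac12g\chi^2m^{-m-1}-|A|>\lambda.$$
Since $m^{1-m}\max_i|z_i|^2\le Z\le\max_i|z_i|^2$ and $t_1$ is arbitrary, the required decay follows. ∎

## Appendix B: Proof for Discrete-Time Distributed Estimator

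**Proof of Theorem 4:** Choose $\sigma>0$ so that
$$\sum_{j\in\mathcal R}\sum_{r=0}^{n-1}(F')^rC_j'C_jF^r\succeq m\sigma I$$
for every jointly observable $\mathcal R$. Put $N=2mnT$. For a given $\tau$, let $\bar L$ be the largest length of any frame begun by time $\tau$, and set
$$D=n+(m-1)(\bar L+N),\qquad s=\tau-D,\qquad\gamma=\kappa(1/\bar L)^2/m\le1.$$
In case (a), $\bar L=O(\sqrt\tau)$. In case (b), $\bar L$ is bounded. In both cases, once $\tau$ is large, $s\ge0$ and every frame starting at or after $s$ has length at least $N$.

Fix a probe with $|v(s)|=1$. For $k=0,\dots,m-1$ put
$$s_k=s+n+k(\bar L+N),\qquad\mathcal K_k=\{j:W_j(s_k)\ge\sigma\gamma^k\}.$$
By (17), these sets increase and $\mathcal K_0$ meets every jointly observable set.

Suppose $k<m-1$ and $i\notin\mathcal K_k$. Consider the $N$ instants $s_k+\bar L,\dots,s_{k+1}-1$. For each agent they lie in at most two frames, both starting after $s_k$. Call one of these instants *bad* if
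$$(c_j'v)^2<\kappa(1/\bar L)^2\sigma\gamma^k\quad\text{for some }j\in\mathcal K_k.$$
Within a frame, the arguments of $u$ in (16) are at least $1/\bar L$ apart. By Lemma 1 and the discrete form of (9), each frame of each $j\in\mathcal K_k$ causes at most $n-1$ bad instants. So there are at most $2m(n-1)$ in all.

The $N$ instants form $2mn$ consecutive blocks of length $T$, so some block has no bad instant. Since $i$ is informed, the union graph of this block has a path from $\mathcal K_0$ to $i$. Hence at some instant of the block there is an arc $j\to l$ with $j\in\mathcal K_k$ and $l\notin\mathcal K_k$. By (17), $W_l(s_{k+1})\ge\sigma\gamma^{k+1}$, so $\mathcal K_{k+1}$ is strictly larger than $\mathcal K_k$.

It follows that $i\in\mathcal K_{m-1}$. Since $s_{m-1}=\tau$ and the probe was arbitrary,
$$\Omega_i(\tau)\succeq\sigma\gamma^{m-1}|F|^{-2D}I.$$
Thus $|\Omega_i(\tau)^{-1}|$ is bounded in case (b) and is at most $e^{O(\sqrt\tau)}$ in case (a). By Proposition 4,
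$$|e_i(\tau)|^2\le|\Omega_i(\tau)^{-1}|\,2^{-\tau}\lambda^{2\tau}E(0)=O(\lambda^{2\tau})$$
in both cases. ∎
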